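# Stable Failure of a Filter-SQP Algorithm without Switching Condition for Constrained Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The active set filter-SQP algorithm of Luo and Wang accepts a step by the filter test alone, with no switching condition. We ask whether this omission matters only for exceptional problems. Firstly, under their assumptions, every convergent sequence of iterates is shown to have a KKT limit when the correction step is omitted. Then a different kind of failure is identified: the iterates creep along the boundary of the feasible set, jump back, and repeat forever. Finally, this is proved to occur for open sets of problems in three variables with one nonconvex constraint, each with an open set of initial points. The violation tends to zero, and the accumulation points fill an arc that contains no KKT point. One example has a single objective function and unit matrices. The other works for all positive definite Hessian approximations below a bound prescribed in advance.

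## 1. Introduction

Worst-case design and Chebyshev approximation lead to the constrained minimax problem

$$\min_{x\in\mathbb R^n}F(x)=\max_{j\in J}f_j(x)\quad\text{s.t.}\quad g_i(x)\le0,\ i\in I,\tag{1}$$

where $J=\{1,\dots,m\}$ and $I=\{1,\dots,m_1\}$. We write

$$h(x)=\max\{0,\ g_i(x),\,i\in I\},\quad J(x)=\{j\mid f_j(x)=F(x)\},\quad I(x)=\{i\mid g_i(x)=h(x)\}.$$

A feasible point is a KKT point if

$$\sum_{j\in J(x)}\lambda_j\nabla f_j(x)+\sum_{i\in I(x)}\mu_i\nabla g_i(x)=0$$

for some $\lambda,\mu\ge0$ with $\sum\lambda_j=1$.

The filter of Fletcher and Leyffer [2] replaces the penalty function of sequential quadratic programming (SQP) by a list of pairs $(h,F)$. Convergence proofs for filter methods and their relatives [3–8] also use a *switching condition*. When the predicted decrease of the objective is large compared with the violation, this condition demands a sufficient actual decrease. The usual motivation is that the iterates might otherwise converge to a feasible point that is not optimal [6].

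Luo and Wang [1] proposed a line search filter method for (1) that has no such condition and enters every iterate in the filter. Their Theorem 9 asserts that all accumulation points are KKT points.

The classical overshooting example [9, Section 6.3] is easily adapted to contradict this. Take $f_{1,2}(x)=\frac34x^2\pm\frac12x$, no constraints, $H_k=1$, $\varepsilon_0=\frac12$, and $x^0>1$. Then $|x^{k+1}|=(|x^k|+1)/2$ with alternating signs. However, this example rests on a coincidence, namely a cycle whose two points have exactly the same objective value. It leaves open whether the filter alone suffices for typical problems.

In this paper we show that it does not. In three variables with one nonconvex constraint, the algorithm fails from an open set of initial points, and the failure survives every small $C^2$ perturbation of the data (Theorem 10). The Hessian approximations are either unit matrices or arbitrary positive definite matrices below a prescribed bound. The result also holds for the slanting envelope of [3, 5].

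The failure is not the one usually anticipated: without the correction step, convergence to a non-KKT point is impossible (Theorem 4). Instead, old filter entries force ever shorter steps along an arc of the boundary, and a full step returns the iterates from the end of the arc to its beginning. The closest counterexamples we know, those of Wächter and Biegler [10] and Leyffer [11], concern interior point methods whose iterates stall. We know of no earlier example of the present kind.

Section 2 states the algorithm. Section 3 treats convergent sequences and gives a geometric condition for failure. Section 4 constructs the examples, and Section 5 contains concluding remarks.

## 2. Filter-SQP Algorithm

Put $h_l=h(x^l)$ and $F_l=F(x^l)$. At iteration $k$ the filter consists of the entries $(h_l,F_l)$, $0\le l\le k$. An entry may be deleted when a later one is no larger in both components.

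**Definition 1.** A point $y$ *passes* entry $l$ if it is not dominated by it, that is, $h(y)<h_l$ or $F(y)<F_l$, and if

$$h(y)\le(1-\gamma)h_l\quad\text{or}\quad F(y)\le F_l-\gamma h_l.\tag{2}$$

It is *acceptable* if it passes all entries. In the *slanting envelope*, the last term $\gamma h_l$ is replaced by $\gamma h(y)$.

All results below hold for both envelopes, with or without deletion.

**Lemma 2.** *At iteration $k$, the following hold for every $l\le k$.*

(E1) *If $y$ is acceptable and $F(y)>F_l$, then $h(y)\le(1-\gamma)h_l$.*

(E2) *The point $y$ passes entry $l$ if $h_l>0$ and $h(y)\le(1-\gamma)h_l$, or if $F(y)<F_l-\max\{h_l,h(y)\}$.*

(E3) *If $y$ passes entry $l$, so does every point with no larger values of $h$ and $F$.*

*Proof.* These follow directly from Definition 1. If entry $l$ has been deleted, apply (E1) to a remaining entry that dominates it. ∎

**Algorithm A** (see [1]).

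*Step 0.* Choose $x^0$, a symmetric positive definite $H_0$, $\varepsilon_0>0$, $\tau\in(2,3)$, and $\gamma\in(0,1)$. Set $k=0$.

*Step 1 (pivoting).* Starting with $\varepsilon=\varepsilon_0$, form

$$J_k=\{j\mid f_j(x^k)\ge F_k-\varepsilon\},\qquad I_k=\{i\mid g_i(x^k)\ge h_k-\varepsilon\}.$$

Let $M_k$ have the columns $(-1,\nabla f_j(x^k))$, $j\in J_k$, and $(0,\nabla g_i(x^k))$, $i\in I_k$. Halve $\varepsilon$ and repeat until $\det(M_k^TM_k)\ge\varepsilon$.

*Step 2.* Compute the solution $(d^k,z_k)$ of

$$\begin{aligned}\min\ \ &z+\tfrac12d^TH_kd\\ \text{s.t.}\ \ &f_j(x^k)+\nabla f_j(x^k)^Td-F_k\le z,\quad j\in J_k,\\ &g_i(x^k)+\nabla g_i(x^k)^Td\le0,\quad i\in I_k.\end{aligned}\tag{3}$$

Stop if $d^k=0$.

*Step 3 (correction).* With $y=x^k+d^k$, solve

$$\begin{aligned}\min\ \ &z+\tfrac12(d^k+e)^TH_k(d^k+e)\\ \text{s.t.}\ \ &f_j(y)+\nabla f_j(y)^Te-F(y)\le z,\quad j\in J_k,\\ &g_i(y)+\nabla g_i(y)^Te\le-\|d^k\|^\tau,\quad i\in I_k.\end{aligned}\tag{4}$$

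If $\|e\|>\|d^k\|$, discard $e$. Otherwise replace $d^k$ by $d^k+e$.

*Step 4.* Let $\alpha_k$ be the first of $1,\frac12,\frac14,\dots$ for which $x^{k+1}=x^k+\alpha_kd^k$ is acceptable. Enter $x^{k+1}$ in the filter, choose a symmetric positive definite $H_{k+1}$, increase $k$, and return to Step 1.

**Remark 3.** The artificial entry $(u,+\infty)$ of [1] rejects no point and is omitted. We include the entry of $x^0$, in accordance with the definition of $\mathcal F_k$ in [1].

## 3. Global Behavior of Algorithm

The assumptions of [1] are as follows.

(H1) The functions $f_j$ and $g_i$ are continuously differentiable.

(H2) For every $x$, the vectors $(-1,\nabla f_j(x))$, $j\in J(x)$, and $(0,\nabla g_i(x))$, $i\in I(x)$, are linearly independent.

(H3) There are $B_0,B>0$ with $B_0\|d\|^2\le d^TH_kd\le B\|d\|^2$ for all $k$ and $d$.

**Theorem 4.** *Suppose that H1–H3 hold and Step 3 is omitted. If Algorithm A generates an infinite sequence converging to $x^*$, then $x^*$ is a KKT point.*

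*Proof.* Since $x^{k+1}$ passes entry $k$, taking limits in (2) gives $h(x^*)=0$.

For small $\varepsilon$ and large $k$, the indices selected in Step 1 are active at $x^*$, so H2 bounds their Gram determinant away from zero. Hence the final tolerances are bounded away from zero, and $J_k\supseteq J(x^*)$, $I_k\supseteq I(x^*)$ for large $k$.

By H2, the linearized constraints at $x^*$ have a Slater point. For each fixed pair of index sets, the solution of (3) is therefore continuous in the point and the matrix near $x^*$.

Suppose that $x^*$ is not a KKT point. Then $(d^k,z_k)$ is bounded, and each of its accumulation points has $d\ne0$ and $z\le-\frac12d^THd<0$ for a limit matrix $H$. Taylor's formula gives $c,\bar\alpha>0$, an index $K$, and a positive function $\varrho$ with $\varrho(\alpha)\to0$ as $\alpha\to0$, such that

$$F(x^k+\alpha d^k)\le F_k-c\alpha,\qquad h(x^k+\alpha d^k)\le h_k+\alpha\varrho(\alpha)$$

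for $k\ge K$ and $0<\alpha\le\bar\alpha$. Convergence of $x^k$ forces $\alpha_k\to0$. After increasing $K$, the values $F_k$ decrease for $k\ge K$.

Fix a trial step $\alpha\le\bar\alpha$ so small that $\eta=2\alpha\varrho(\alpha)/(1-\gamma)$ is less than $c\alpha$ and less than every positive $h_l$ with $l<K$. For large $k$, the point $y=x^k+\alpha d^k$ has $h(y)\le(1-\gamma)\eta$. It thus passes all entries with $h_l\ge\eta$.

Any other entry has $l\ge K$ or $h_l=0$. In both cases $F_k\le F_l$, in the second because no iterate is dominated by an earlier one. So $F(y)<F_l-\eta$, and $y$ passes by (E2). Consequently $\alpha_k\ge\alpha$ for all large $k$, a contradiction. ∎

We turn to sequences that do not converge. For the rest of this section, $n=3$, there is one constraint $g$, the functions $F$ and $g$ are $C^2$, and $\nabla g\ne0$. Let $d$ be a $C^1$ vector field on an open set, and suppose that

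$$g(x)+\nabla g(x)^Td(x)=0.\tag{5}$$

Put

$$G(x)=x+d(x),\qquad\ell(x)=g(G(x)).$$

By (5), $d$ is tangent to the surface $g=0$, and

$$g(x+\alpha d)-(1-\alpha)g(x)=\alpha^2E(x,\alpha),\quad E(x,\alpha)=\int_0^1(1-t)\,d^T\nabla^2g(x+t\alpha d)\,d\ \mathrm dt.\tag{6}$$

**Definition 5.** A *trap* for $(F,g,d)$ consists of a point $p$ and a compact arc $\Gamma$ of an integral curve of $d$, running from $a^*$ to $b^*$. Both lie in $\{g=0\}$ and satisfy the following conditions.

(T1) For $x\in\Gamma$ and $0\le\alpha\le\frac12$,

$$\nabla F^Td<0,\qquad\nabla\ell^Td<0,\qquad E(x,\alpha)>0,\qquad F(G(x))>F(b^*).$$

(T2) $G(b^*)=a^*$, so that $\ell(b^*)=0$. Near $\Gamma$ there is a $C^1$ function $\sigma$, constant along integral curves and zero on $\Gamma$, such that $(\ell,\sigma,g)$ are coordinates. If $\beta(s)$ is the point with coordinates $(0,s,0)$, then the functions

$$P=\sigma\circ G\circ\beta,\qquad\varphi=F\circ\beta,\qquad\Psi=F\circ G\circ\beta$$

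satisfy

$$\theta:=(1-\gamma)^{1/4}<P'(0)<1,\qquad\varphi'(0)<0<\Psi'(0).\tag{7}$$

(T3) $G(p)$ is an interior point of the arc $\Gamma$, the map $(g,\ell,\sigma\circ G)$ has nonsingular Jacobian at $p$, and $F(p)<F(x+\alpha d(x))$ for $x\in\Gamma$, $0\le\alpha\le\frac12$.

Condition (7) says that successive passages approach $\Gamma$ slowly and that their ranges of objective values are nested.

**Lemma 6.** *A trap persists, with a small displacement of $\Gamma$ and $p$, under perturbations that preserve (5) and are small in $C^2$ for $F,g$ and in $C^1$ for $d$.*

*Proof.* Keep the values of $\sigma$ on a small disc transversal to $\Gamma$, and extend them along the perturbed flow. Then $\sigma,\ell,\beta$, and $P$ change little in $C^1$.

Since $P'(0)\ne1$, the perturbed $P$ has a fixed point near zero. Subtract this number from $\sigma$. Now $\beta(0)$ and $G(\beta(0))$ lie on the integral curve $\sigma=g=0$ and bound the new arc. The inverse function theorem gives a new point $p$ with $g=\ell=\sigma\circ G=0$. The remaining conditions are strict inequalities between continuous quantities on compact sets. ∎

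**Theorem 7.** *Let $(\Gamma,p)$ be a trap such that, for some $c>0$,*

$$E(x,\alpha)<c,\qquad\nabla F(x)^Td(x)<-2c\qquad(x\in\Gamma,\ 0\le\alpha\le\tfrac12).\tag{8}$$

*Suppose that Steps 1–3 return $d^k=d(x^k)$ whenever $x^k$ is near $\Gamma\cup\{p\}$. Then, for a nonempty open set of initial points, every line search terminates, the sequence $\{x^k\}$ is infinite and bounded, $h_k\to0$, and the set of accumulation points is $\Gamma$.*

*Proof.* Consider the tube

$$\mathcal T=\{-\eta\le\ell\le\ell(a^*)+\eta,\ |\sigma|\le\eta,\ |g|\le\eta\}.$$

Choose $\eta,\bar\alpha,c_1>0$ so small that $F$ increases with the coordinate $\ell$ in $\mathcal T$, that $F\circ G>F(b^*)+\eta$ on $\mathcal T$, and that for $x\in\mathcal T$ and $y=x+\alpha d(x)$,

$$c_1\alpha^2\le g(y)-(1-\alpha)g(x)\le c\alpha^2,\quad F(y)>F(p)+\eta\qquad(0\le\alpha\le\tfrac12),\tag{9}$$

$$F(y)\le F(x)-2c\alpha,\quad\ell(y)\le\ell(x),\quad\sigma(y)=\sigma(x)+O(\alpha^2)\qquad(0\le\alpha\le\bar\alpha).\tag{10}$$

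The last estimate holds because $y$ is within $O(\alpha^2)$ of the integral curve through $x$.

Let $L$ satisfy $|\ell(y)-\ell(x)|\le L\alpha$ in the range of (10), and put $C_0=L/\sqrt{c_1}$ and $C_1=C_0/\theta^2$. Below, $N$ is a sufficiently large number. No $O$-constant depends on $N$ or on the iteration.

Take $x^0$ near $p$ with

$$u:=g(x^0)>0,\qquad0<\ell(x^0)<(1-\gamma)u,\qquad Nu^{1/4}<\sigma(G(x^0))<1/N.$$

By (T3) these points form a nonempty open set. By (E2) the first unit step is accepted. Put $b^0=x^0$ and

$$\delta_r=\theta^ru^{1/4},\qquad\text{so that}\qquad\delta_{r+1}^4=(1-\gamma)\delta_r^4.$$

Call a step *short* if $\alpha\le\frac12$. *Round* $r\ge1$ begins at $a^r=G(b^{r-1})$ and proceeds by short steps to the first iterate $b^r$ at which the unit step is accepted. Put $\sigma_r=\sigma(a^r)$ and $\rho=(1+P'(0))/2$. We prove the following statements by induction on $r$.

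(a) The point $a^r$ lies in $\mathcal T$, within $O(1/N)$ of $G(p)$ if $r=1$ and of $a^*$ if $r\ge2$. Moreover,

$$-C_1\delta_r^2\le g(a^r)\le\delta_r^4,\qquad N\delta_r\le\sigma_r\le1/N,$$

and $\sigma_r\le\rho\sigma_{r-1}$ if $r\ge2$.

(b) Round $r$ is finite, $b^r=\beta(\sigma_r)+O(\delta_r)$, and $0<g(b^r)\le\delta_r^4$. The feasible iterates of the round lie within $O(\delta_r)$ of $a^r$.

Statement (a) holds for $r=1$. Assume (a) up to $r$ and (b) up to $r-1$. Within round $r$ we use a second induction to show that

$$x^k\in\mathcal T,\qquad-C_1\delta_r^2\le g(x^k)\le\delta_r^4,\qquad\ell(x^k)\ge-C_0\delta_r^2.\tag{11}$$

This holds at $a^r$. Suppose that it holds from $a^r$ up to $x^k$. By (9), all step sizes so far in the round are $O(\delta_r)$. By (10) their sum is $O(1)$, and so

$$\sigma(x^k)=\sigma_r+O(\delta_r).\tag{12}$$

*Part 1: feasible iterates stay near $a^r$.* By (9), once $g$ is positive it remains positive during the round. In particular, round 1 has no feasible iterate.

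Consider a short step of size $\alpha$ between two feasible iterates, with values $g=-D$ and $g=-D_+$. Then $D>0$ by (9). Every trial step $\alpha'$ with $c\alpha'^2\le D/2$ gives a feasible point with smaller $F$, which is acceptable by (E2) and (E3). Hence $\alpha^2\ge D/(8c)$, and (9) yields

$$0\le D_+\le D-c_1\alpha^2\le\Big(1-\frac{c_1}{8c}\Big)D.$$

Thus $D$ decreases geometrically and $\alpha\le\sqrt{D/c_1}$. These steps have total length $O(\delta_r)$. It follows from (a) that iterates of the round with $\ell$ near zero are infeasible.

*Part 2: the unit step is accepted if $\ell(x^k)\le0$.* In this case $G(x^k)$ is feasible. By (11) and (12), $x^k=\beta(\sigma_r)+O(\delta_r)$, so

$$F(G(x^k))=\Psi(\sigma_r)+O(\delta_r).$$

Each feasible iterate so far belongs to a round $j+1$ with $1\le j<r$. By (b) and Part 1, its objective value is $\Psi(\sigma_j)+O(\delta_j)$. We have $\Psi'(0)>0$, $\sigma_r\le\rho\sigma_j$, and $\delta_r\le\delta_j\le\sigma_j/N$. Hence $F(G(x^k))$ is smaller than all these values, and (E2) shows that $G(x^k)$ is acceptable.

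This argument, together with (10), also shows that $F$ decreases along the subsequence of all feasible iterates.

*Part 3: the line search terminates.* If $h_k>0$, take the trial step with $h_k/(2c)<\alpha\le h_k/c$. By (9) and (10), the trial point has $h(y)\le h_k$ and $F(y)<F_k-h_k$. It passes entry $k$ by (E2) and the older entries by (E3). Therefore

$$\alpha_k>h_k/(2c).\tag{13}$$

If $h_k=0$, take any $\alpha\le\bar\alpha$ with

$$c\alpha^2\le(1-\gamma)\min\{h_l\mid l\le k,\ h_l>0\}.\tag{14}$$

Then $h(y)\le c\alpha^2$, so $y$ passes the infeasible entries. For a feasible entry, Part 2 gives $F(y)\le F_l-2c\alpha<F_l-h(y)$. Thus $y$ is acceptable.

*Part 4: an accepted short step has $h(y)\le\delta_r^4$.* Since $F$ increases with $\ell$, (11) and (12) give $F(x^k)\ge\varphi(\sigma_r)-O(\delta_r)$. For $1\le j<r$ we have $F(b^j)=\varphi(\sigma_j)+O(\delta_j)$. As $\varphi'(0)<0$, there is $c_2>0$, independent of $N$, with

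$$F(x^k)-F(b^j)\ge c_2\sigma_j\ge c_2N\delta_j\qquad(1\le j<r).\tag{15}$$

Let $y=x^k+\alpha d^k$ be acceptable, with $\alpha\le\frac12$. By (9), $F(b^0)<F(y)$. Let $j\le r$ be the largest index with $F(b^{j-1})<F(y)$. Then (E1) gives $h(y)\le\delta_j^4$, and (9) gives

$$c_1\alpha^2\le\delta_j^4+C_1\delta_r^2.$$

Hence $\alpha=O(\delta_j)$ and $|F(x^k)-F(y)|=O(\delta_j)$. If $j<r$, then $F(y)\le F(b^j)$, which contradicts (15) for large $N$. So $j=r$, as required.

*Part 5: (11) is preserved, and the round ends.* Suppose that the step from $x^k$ is short. Part 4 and (9) give the bounds on $g(x^{k+1})$ and $\alpha_k=O(\delta_r)$. Part 2 gives $\ell(x^k)>0$.

If $\ell(x^{k+1})<0$, then $\ell(x^k)=O(\delta_r)$, so $x^k$ is infeasible by Part 1. In that case (9) gives the better estimate $c_1\alpha_k^2\le\delta_r^4$. Thus

$$\ell(x^{k+1})\ge-L\alpha_k\ge-C_0\delta_r^2.$$

With (10) and (12), we obtain $x^{k+1}\in\mathcal T$. This proves (11) throughout the round.

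If the round were infinite, (10) would give $\sum\alpha_k<\infty$. Its feasible part is finite, since the right side of (14) does not change during that part. Afterwards $h_{k+1}\ge(1-\alpha_k)h_k$ keeps $h_k$ away from zero. This contradicts (13).

*Part 6: the return.* We have $F(G(b^r))>F(b^*)+\eta>F(b^{r-1})$. By (E1), $\ell(b^r)\le\delta_r^4$. Together with (11), (12), and Part 1, this proves (b).

Now also $F(G(b^r))>F(b^r)$. Applying (E1) to the entry of $b^r$, we find

$$-C_1\delta_{r+1}^2=-C_0\delta_r^2\le\ell(b^r)=g(a^{r+1})\le(1-\gamma)\delta_r^4=\delta_{r+1}^4.$$

Moreover, $\sigma_{r+1}=P(\sigma_r)+O(\sigma_r/N)$ and $P(0)=0$. By (7), for large $N$,

$$\theta\sigma_r\le\sigma_{r+1}\le\rho\sigma_r.$$

Finally, $a^{r+1}=G(b^r)$ is within $O(1/N)$ of $a^*$. This proves (a) for $r+1$ and completes the induction.

Since $\sigma_r\to0$ and $\delta_r\to0$, (11) and (12) show that $h_k\to0$ and $\sigma(x^k)\to0$. Also $a^r\to a^*$ and $b^r\to b^*$, and during round $r$ the coordinate $\ell$ decreases in steps of size $O(\delta_r)$. The set of accumulation points is therefore $\Gamma$. ∎

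**Remark 8.** The proof uses only (E1)–(E3). It remains valid if acceptance is decided by (2) alone, without the nondomination requirement.

## 4. Examples

We first construct two traps on a logarithmic spiral and then realize their directions by subproblem (3). Write $x=(w,v)\in\mathbb C\times\mathbb R$, and identify planar vectors with complex numbers.

For $0<\omega<1$, put $\zeta=i-\omega$ and $S(\cdot)=\operatorname{Re}(\cdot)+\omega\operatorname{Im}(\cdot)$. Use the local coordinates

$$w=e^{\zeta t+s}.$$

Multiplying $w$ by $e^{Z}$ adds $(\operatorname{Im}Z,S(Z))$ to $(t,s)$. In particular, multiplication by $1+\alpha\zeta$ adds $(t_\alpha,s_\alpha)$, where

$$t_\alpha=\arg(1+\alpha\zeta),\qquad s_\alpha=\log|1+\alpha\zeta|+\omega t_\alpha,\qquad\frac{\mathrm ds_\alpha}{\mathrm d\alpha}=\frac{\alpha|\zeta|^2}{|1+\alpha\zeta|^2}.$$

Both $t_\alpha$ and $s_\alpha$ increase, and $s_\alpha/\alpha^2$ extends to a positive continuous function on $[0,1]$.

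The quantity $s_1-2\pi\omega$ is positive at $\omega=0$ and negative at $\omega=1$. Fix $\omega\in(0,1)$ where it vanishes, and put $T=2\pi-t_1\in(3\pi/2,2\pi)$. Then

$$1+\zeta=e^{-\zeta T},\qquad R:=|1+\zeta|>1.\tag{16}$$

The coordinate map is injective on any strip of width less than $2\pi\omega=s_1$ in $s$. Let $Q$ be the image of a closed rectangle of such a width, with $|t|\le2\pi$, whose $s$-interval contains $[0,s_{1/2}]$ in its interior.

On $Q$ put $\Phi=A(s)|w|^2$ and define a planar field $d_w$, depending on a real parameter $\kappa$, in one of two ways.

*Case I.*
$$A(s)=\frac{1+\omega^2}{2\omega}-\frac s\omega+\frac{\kappa s^2}2,\qquad d_w=-\nabla\Phi=-[2A+(1+i\omega)A']\,w.$$

*Case II.*
$$A(s)=1,\qquad d_w=(\zeta-\kappa s)\,w.$$

In both cases $d_w/w$ depends only on $s$ and equals $\zeta+\chi s+O(s^2)$. Here $\chi=2/\omega-\kappa(1+i\omega)$ in Case I, and $\chi=-\kappa$ in Case II.

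Next define on $Q$

$$q=q_*+sU(t)+\epsilon\big[(t-t_*)^2+\vartheta\,s\,t(t-T)\big],\qquad t_*=T-\frac{T^2}{2T+2},\tag{17}$$

where $U$ is a smooth positive function, $\epsilon>0$, and $q_*,\vartheta$ are real.

Put $w_1=e^\zeta$ and $w_0=-\eta_0w_1$, where $0<\eta_0<|\zeta|-1$ and $|w_0|<\min_Q|w|$. Near $w_0$ set $q\equiv q(w_1)$ and $d_w\equiv w_1-w_0$. Extend $q$ to a bounded smooth function on $\mathbb C$.

In Case I, let $\Phi$ be affine near $w_0$, with $-\nabla\Phi=w_1-w_0$ and $\Phi(w_0)<\min_Q\Phi$, and extend it to a smooth coercive function. In Case II, let $\Phi=|w|^2$ everywhere.

**Lemma 9.** *In both cases, $\kappa,U,\vartheta,\epsilon$ can be chosen so that, for every $q_*$, the triple*

$$F=\Phi(w),\qquad g=v+q(w),\qquad d=(d_w,\,-g-\nabla q^Td_w)\tag{18}$$

*has the trap $\Gamma=\{s=0,\ 0\le t\le T,\ g=0\}$, $p=(w_0,-q(w_1))$.*

*Proof.* Put $\xi=\chi/(1+\zeta)$. The flow satisfies $\dot t=1+O(s)$ and $\dot s=S(\chi)s+O(s^2)$. It has first integrals $\sigma(w)=\pm se^{-tS(\chi)}+O(s^2)$. By (16), the unit step acts as

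$$(t,s)\longmapsto\big(t-T+O(s),\ (1+S(\xi))s+O(s^2)\big).\tag{19}$$

*Choice of $\kappa$.* For any curve $\beta$ crossing $s=0$ transversally at $t=T$, these formulas give

$$P'(0)=e^{TS(\chi)}(1+S(\xi)).$$

Also, $\log(F\circ G/F)$ depends only on $s$, and its derivative at $s=0$ is

$$D_*=2\operatorname{Re}\xi+\frac{A'(0)}{A(0)}S(\xi).$$

We need $\theta<P'(0)<1$ and $D_*\ne0$.

In Case I, the quantities $S(\chi)$, $S(\xi)$, and $D_*$ are affine in $\kappa$, with respective slopes

$$-(1+\omega^2),\qquad-(1+\omega^2)(1-\omega)/R^2,\qquad-2\omega/R^2.$$

Thus $P'(0)$ tends to $+\infty$ as $\kappa\to-\infty$ and vanishes for one value of $\kappa$. It lies in $(\theta,1)$ on a nonempty open set, while $D_*$ has only one zero.

In Case II,

$$P'(0)=e^{-\kappa T}\big(1-\kappa(1-2\omega)/R^2\big),\qquad D_*=-2\kappa(1-\omega)/R^2,$$

and every small $\kappa>0$ is suitable.

*Choice of $U$ and $\vartheta$.* The function

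$$\ell=q(w+d_w)-q(w)-\nabla q(w)^Td_w$$

is linear in $q$. A term $sV(t)$ of $q$ contributes zero to $\ell$ on $s=0$. By (19), it contributes

$$(1+S(\xi))V(0)-(1+S(\chi))V(T)-V'(T)\tag{20}$$

to $\partial_s\ell(T,0)$. Choose a positive $U$ for which (20) vanishes. This is possible because $U'(T)$ can be prescribed freely.

On $\Gamma$, only the square in (17) contributes to $\ell$, and

$$\ell=\epsilon\big[T^2-2(T+1)(t-t_*)\big]=2\epsilon(T+1)(T-t).$$

Hence $\nabla\ell^Td<0$ on $\Gamma$, $G(b^*)=a^*$, and $(\ell,\sigma,g)$ are coordinates near $\Gamma$.

By (20), the last term of (17) contributes $-\epsilon\vartheta T$ to $\partial_s\ell(T,0)$. The slope $\mathrm dt/\mathrm ds$ of the curve $\ell=0$ at $(T,0)$ is therefore independent of $\epsilon$ and can be prescribed through $\vartheta$.

Since $\partial_t\log\Phi=-2\omega\ne0$, we can make the $s$-derivative of $\log F$ along this curve equal to $-D_*/2$. That of $\log(F\circ G)$ is then $D_*/2$. With the appropriate sign of $\sigma$, (T2) follows.

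*Choice of $\epsilon$.* For $x\in\Gamma$ and $\alpha\le\frac12$, the points $w+\alpha d_w$ lie in $Q$, and

$$E(x,\alpha)=\frac{s_\alpha}{\alpha^2}\,U(t+t_\alpha)+O(\epsilon).$$

This is positive for small $\epsilon$. On $\Gamma$ we also have $\nabla F^Td=-2\omega F<0$ and $F\circ G=R^2F>F(b^*)$. This proves (T1).

Finally, near $p$,

$$G(w,v)=(w+w_1-w_0,\,-q(w_1)),\qquad\ell=q(w+w_1-w_0)-q(w_1).$$

So $G(p)$ is the point of $\Gamma$ with $t=1$. At that point $\partial_tq=2\epsilon(1-t_*)\ne0$, $\partial_t\sigma=0$, and $\partial_s\sigma\ne0$. Since $\partial_vg=1$, the Jacobian in (T3) is nonsingular. The inequality in (T3) follows from $\Phi(w_0)<\min_Q\Phi$. ∎

We measure a perturbation of the data by the supremum over $\mathbb R^3$ of its values and its first two derivatives.

**Theorem 10.** *Fix $\varepsilon_0>0$, $\tau\in(2,3)$, $\gamma\in(0,1)$, and $B>0$. In each of the following settings there is a problem (1) with $n=3$, $m_1=1$, and $C^\infty$ data:*

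(I) *$m=1$, and every $H_k$ is the unit matrix;*

(II) *$m=3$, $F$ is a positive multiple of $\|x\|^2$, and the $H_k$ are arbitrary symmetric positive definite matrices with $\|H_k\|\le B$.*

*This problem and all its sufficiently small $C^2$ perturbations satisfy H1 and H2 and have a global minimizer. For each of them there is a nonempty open set of initial points from which Algorithm A is well defined and generates a bounded infinite sequence with $h_k\to0$. The accumulation points of this sequence form an arc that contains no KKT point.*

*Proof.* Take $\Phi$ and $q$ from the corresponding case of Lemma 9, and put

$$g=v+\nu q(w)$$

with $\nu>0$ small. Traps are preserved by linear changes of variables and by multiplying $F$ or $g$ by a positive constant.

*Case I.* Let $f_1=\Phi(w)-g$. Since $\det(M_k^TM_k)\ge1$, Step 1 selects the constraint whenever $|g|$ is small. At $\nu=0$ and $v=0$, its multiplier in (3) is $1$. For small $\nu$ and $v$, and bounded $w$, it is therefore active, and the solution is given by (5) and

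$$d_w+\nu^2\nabla q\,\nabla q^Td_w=-\nabla\Phi-\nu g\nabla q.$$

In the variables $(w,v/\nu)$, the triple $(F,g/\nu,d)$ converges smoothly on compact sets to (18) as $\nu\to0$. Lemma 6 gives a trap for small $\nu$. It satisfies (8), because $E=O(\nu)$ while $\nabla F^Td$ stays away from zero.

At $\nu=0$, problem (4) separates in $w$ and $v$ and gives $e_w=d_w(G(x))-d_w(x)$. Hence $e_w=\zeta d_w$ on $\Gamma$, and $e_w=(\zeta-1-\eta_0)w_1$ at $p$. In both places $|e_w|>|d_w|$. The $v$-component of $d$ is $O(\nu)$ there. By continuity, the correction is discarded near $\Gamma\cup\{p\}$ for small $\nu$.

*Case II.* Let $f_1=\|x\|^2$ and $f_{2,3}=f_1-\psi_\pm(w)$, where on $Q$

$$\psi_\pm=K_1\exp(-t\pm K_2se^{\kappa t}).$$

Near $w_0$, write $w=w_0+(t+is)(w_1-w_0)$ and put $\psi_\pm=K_1\exp(-t\pm K_2s)$. Extend $\psi_\pm$ smoothly with a positive lower bound. Then $F=f_1$ everywhere.

Making all four constraints of (3) active gives (5) and $\psi_\pm+\nabla\psi_\pm^Td_w=0$. The unique solution $d_w$ of the last two equations is the field of Case II. In the variables $(w,v/\nu)$, the pair $(g/\nu,d)$ is exactly that of (18), and $F\to\Phi$. For small $\nu$ we again have a trap satisfying (8).

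We check the multipliers on $X=\Gamma\cup G(\Gamma)\cup\{p\}$. Choose $q_*$ so large that $v<0$ on $X$. For the zero matrix, stationarity in (3) or (4) reads

$$\mu=-2v>0,\qquad2w+\mu\nu\nabla q=\lambda_2\nabla\psi_++\lambda_3\nabla\psi_-,\qquad\lambda_1=1-\lambda_2-\lambda_3.$$

On $X$ we have $s=0$ and $\partial_t|w|^2<0$. The differentials of $\psi_\pm$ are positive multiples of $(-1,\pm K_2e^{\kappa t})$, or of $(-1,\pm K_2)$ at $p$. Thus $\lambda_2,\lambda_3>0$ for large $K_2$ and small $\nu$, and then $\lambda_1>0$ for large $K_1$.

The multipliers remain positive for all sufficiently small matrices. So, when all indices are selected, (3) returns $d(x)$ near $\Gamma\cup\{p\}$, and (4) returns $e_w=d_w(G(x))$. The ratio $|e_w|/|d_w|$ is $R>1$ on $\Gamma$ and $|\zeta|/(1+\eta_0)>1$ at $p$. For small $\nu$ the correction is discarded.

Fix $\nu$, and replace each data function $f$ by $\Lambda\Delta f(x/\Delta)$. This preserves the trap and (8). The Gram determinant of all four columns, which is positive, is multiplied by $\Lambda^6$. Differences of function values are multiplied by $\Lambda\Delta$. In the original units, $H_k$ becomes $(\Delta/\Lambda)H_k$, and $\|d^k\|^\tau$ in (4) acquires the factor $\Delta^{\tau-1}/\Lambda$.

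Choose $\Lambda$ large and then $\Delta$ small. Step 1 now selects all four indices and stops at $\varepsilon=\varepsilon_0$, and all matrices with $\|H_k\|\le B$ are small enough for the preceding argument.

*Perturbations.* In both cases, the conditions on pivoting, multipliers, and correction length hold with strict margins on compact sets. Under a small $C^2$ perturbation, the direction is given by the same active constraints and changes little in $C^1$. Lemma 6 and Theorem 7 therefore apply.

Only $f_1$ is ever active, and $\partial_vg>0$ everywhere, so H2 holds. The objective is coercive on the nonempty feasible set, so a minimizer exists. Finally, on $\Gamma$ we have $\nabla g^Td=0$ and $\nabla f_1^Td<0$, which excludes $\nabla f_1+\mu\nabla g=0$. ∎

**Remark 11.** The iteration uses the data only on a compact set. Approximating $\Phi$ and $q$ in Case I thus gives an example with polynomial data that satisfies H1–H3.

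## 5. Concluding Remarks

Theorem 10 shows that the convergence claim of [1] cannot be recovered by assuming generic data, by choosing the initial point at random, or by using the slanting envelope. The algorithm need not have even one KKT accumulation point. The responsible steps are the returns from $b^r$ to $a^{r+1}$. They increase $F$ by a fixed amount although the violation tends to zero and the predicted decrease does not. A switching condition such as that of [6] would eventually reject them.

The examples have limitations. The constraint is nonconvex, and the open set of initial points that we exhibit is small. Case II covers any quasi-Newton formula safeguarded by a bound fixed in advance, but we have not shown that the unsafeguarded damped BFGS formula used in the experiments of [1] respects that bound. We also leave open whether stable failure with fixed matrices is possible in two variables or with convex constraints.
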